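\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Optimal Gaussian Plans for the Gromov-Wasserstein Problem:\\ a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The Gromov-Wasserstein problem compares two probability measures through the distances between their points. For Gaussian measures and squared Euclidean distances, Salmona, Delon and Desolneux proved that matching principal components in order is optimal among Gaussian transport plans, and they computed the optimal cost. We give a short and self-contained proof of this theorem, which involves no optimization over matrices and no eigenvalue inequality. A summation by parts splits the objective into covariances of chi-square variables, and the Cauchy-Schwarz inequality shows that a single plan maximizes all of them. The same summation also gives the known lower bound for the problem over all plans.
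\end{abstract}

\section{Introduction}

Optimal transport compares two probability measures $\mu$ and $\nu$ by minimizing a cost over the set $\Pi(\mu,\nu)$ of their couplings, also called \emph{transport plans}. When $\mu$ lives on $\R^m$ and $\nu$ on $\R^n$, there is no natural distance from a point of one space to a point of the other. The Gromov-Wasserstein problem \cite{memoli} therefore compares distances measured within each space. With squared Euclidean distances, it reads
\begin{equation}\label{eq:GW}\tag{GW}
GW_2^2(\mu,\nu)=\inf_{\pi\in\Pi(\mu,\nu)}J(\pi),\qquad
J(\pi)=\E\left[\left(\|X-X'\|^2-\|Y-Y'\|^2\right)^2\right],
\end{equation}
where $(X,Y)$ and $(X',Y')$ are independent with law $\pi$. For Gaussian $\mu$ and $\nu$, the main theorem of Salmona, Delon and Desolneux \cite[Theorem 4.1]{SDD} solves the restricted problem
\begin{equation}\label{eq:GaussGW}\tag{GaussGW}
GGW_2^2(\mu,\nu)=\inf\left\{J(\pi)\ :\ \pi\in\Pi(\mu,\nu),\ \pi\text{ Gaussian on }\R^{m+n}\right\}
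\end{equation}
in closed form. The restriction matters. Huang, Sun and Yang \cite[Theorem 2.3]{HSY} recently showed that, for non-singular covariances, this solution also solves \eqref{eq:GW} only when $m=n$ and the two spectra are proportional.

The proof in \cite{SDD} has two stages. First, an expansion of $J$ due to Vayer \cite{vayer} and Isserlis' formula for fourth moments reduce \eqref{eq:GaussGW} to the matrix problem
\begin{equation}\label{eq:matrix}
\max\left\{\|K\|_\F^2\ :\ \begin{pmatrix}\Sigma_0&K\\K^T&\Sigma_1\end{pmatrix}\text{ is positive semi-definite}\right\},
\end{equation}
where $\Sigma_0$ and $\Sigma_1$ are the covariances of $\mu$ and $\nu$. Then \eqref{eq:matrix} is solved with a Schur complement, Lagrange multipliers on a Stiefel manifold and the Courant-Fischer theorem. The second stage can be shortened by quoting results of matrix analysis. Le et al.\ \cite[Lemma 3]{Le} take the singular value decomposition of $\Sigma_0^{-1/2}K\Sigma_1^{-1/2}$ and apply von Neumann's trace inequality, which is the shortest earlier route we know. Mordant and Segers \cite[Proposition 3.9]{MS}, who met \eqref{eq:matrix} in the study of dependence coefficients, use majorization and an eigenvalue inequality of Thompson and Therianos. The extension to elliptical measures in \cite{HSY} also goes through \eqref{eq:matrix}, and the inner product version of the problem is treated on Hilbert spaces in \cite{DPKRG} by an optimization over isometries and co-isometries.

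The proof given here needs neither stage. It compares the two real variables $\|X-\E X\|^2$ and $\|Y-\E Y\|^2$ directly, and it evaluates the cost only at the optimal plan, where this is a computation with independent variables. Its ingredients are classical. One is a summation by parts, familiar from the elementary proofs of von Neumann's inequality \cite{mirsky,grigorieff}. The other is a rotation, which is the one-variable case of Hotelling's canonical correlations \cite{hotelling}. A related change of coordinates is used in \cite[Chapter 4]{vayer} and, for standard Gaussian marginals, in \cite[Proposition 2.15]{spheres}. What we contribute is the shorter argument, and the theorems are those of \cite{SDD}.

Section \ref{sec:2} describes transport plans in terms of standard Gaussian vectors, and Section \ref{sec:3} solves \eqref{eq:GaussGW}. These two sections contain the whole proof of the main theorem. As a complement, Section \ref{sec:4} recovers the lower bound of \cite{SDD} for \eqref{eq:GW}.

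\section*{Notations}
The following conventions hold throughout.
\begin{itemize}
\item $\mu=\N(m_0,\Sigma_0)$ and $\nu=\N(m_1,\Sigma_1)$ are measures on $\R^m$ and $\R^n$, with $n\le m$. Gaussian measures and vectors may be degenerate.
\item $\Sigma_0=P_0D_0P_0^T$ and $\Sigma_1=P_1D_1P_1^T$, where $P_0$ and $P_1$ are orthogonal and the entries of $D_0=\diag(\alpha_1,\dots,\alpha_m)$ and $D_1=\diag(\beta_1,\dots,\beta_n)$ are non-increasing. We set $\alpha_i=0$ for $i>m$ and $\beta_j=0$ for $j>n$.
\item $x^{(k)}=(x_1,\dots,x_k)^T$ for a vector $x$, and $M^{(k)}$ is the upper left $k\times k$ block of a matrix $M$.
\item $\tilde I_n$ is any diagonal matrix of size $n$ with diagonal entries $\pm1$.
\item $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_\F$ the Frobenius norm, and $\#$ the push-forward.
\end{itemize}

\section{Reduction to standard Gaussian vectors}\label{sec:2}

The plans $\pi\in\Pi(\mu,\nu)$ are exactly the laws of the pairs
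\begin{equation}\label{eq:standard}
X=m_0+P_0D_0^{1/2}\xi,\qquad Y=m_1+P_1D_1^{1/2}\eta,\qquad\text{with }\xi\sim\N(0,I_m),\ \eta\sim\N(0,I_n).
\end{equation}
To obtain $\xi$ and $\eta$ from $(X,Y)\sim\pi$, divide each coordinate of $P_0^T(X-m_0)$ and of $P_1^T(Y-m_1)$ by its standard deviation. If this deviation is zero, take instead a new independent $\N(0,1)$ variable. With this construction, $(\xi,\eta)$ is jointly Gaussian whenever $\pi$ is Gaussian.

Let $Q=\|X-m_0\|^2$ and $R=\|Y-m_1\|^2$. The gaps $a_k=\alpha_k-\alpha_{k+1}$ and $b_l=\beta_l-\beta_{l+1}$ are non-negative. Since $\alpha_i=\sum_{k\ge i}a_k$ and $\beta_j=\sum_{l\ge j}b_l$, we have
\begin{equation}\label{eq:parts}
Q=\sum_{i=1}^m\alpha_i\xi_i^2=\sum_{k=1}^m a_k\|\xi^{(k)}\|^2,\qquad
R=\sum_{j=1}^n\beta_j\eta_j^2=\sum_{l=1}^n b_l\|\eta^{(l)}\|^2.
\end{equation}

\section{Solution of the problem over Gaussian plans}\label{sec:3}

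\begin{theorem}[{Salmona, Delon and Desolneux, \cite[Theorem 4.1]{SDD}}]\label{thm:main}
Assume that $\Sigma_0$ is non-singular. For every choice of $\tilde I_n$, the plan $\pi^*=(I_m,T)\#\mu$ defined by
\begin{equation}\label{eq:T}
T(x)=m_1+P_1AP_0^T(x-m_0),\qquad
A=\begin{pmatrix}\tilde I_nD_1^{1/2}(D_0^{(n)})^{-1/2}&0_{n,m-n}\end{pmatrix},
\end{equation}
solves \eqref{eq:GaussGW}, and
\begin{equation}\label{eq:GGW}\tag{GGW}
GGW_2^2(\mu,\nu)=4(\tr D_0-\tr D_1)^2+8\|D_0^{(n)}-D_1\|_\F^2+8\left(\|D_0\|_\F^2-\|D_0^{(n)}\|_\F^2\right).
\end{equation}
\end{theorem}

The proof uses one lemma. Recall that the square of a $\N(0,1)$ variable has mean $1$ and variance $2$.

\begin{lemma}\label{lem:chi}
If $U\sim\N(0,I_k)$ and $V\sim\N(0,I_l)$ are jointly Gaussian, then
\[
\Cov\left(\|U\|^2,\|V\|^2\right)\le 2\min(k,l).
\]
\end{lemma}

\begin{proof}
By symmetry, assume $l\le k$. Fix $j\le l$, choose an orthogonal matrix $O$ which sends the vector $\E[V_jU]$ into the first coordinate axis, and let $W=OU\sim\N(0,I_k)$. For $i\ge2$, the variables $W_i$ and $V_j$ are jointly Gaussian and uncorrelated, hence independent. As $\|U\|=\|W\|$, the Cauchy-Schwarz inequality gives
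\[
\Cov\left(\|U\|^2,V_j^2\right)=\Cov\left(W_1^2,V_j^2\right)\le2.
\]
Summing over $j$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\pi$ be a Gaussian plan. Then $(X-X',Y-Y')$ has the same law as $\sqrt2\,(X-m_0,Y-m_1)$, so
\begin{equation}\label{eq:cost}
J(\pi)=4\,\E\left[(Q-R)^2\right].
\end{equation}
The law of $Q$ and the law of $R$ do not depend on $\pi$. Minimizing $J(\pi)$ thus amounts to maximizing $\Cov(Q,R)$, and by \eqref{eq:parts},
\begin{equation}\label{eq:split}
\Cov(Q,R)=\sum_{k=1}^m\sum_{l=1}^n a_kb_l\,\Cov\left(\|\xi^{(k)}\|^2,\|\eta^{(l)}\|^2\right).
\end{equation}
The weights $a_kb_l$ are non-negative, and by Lemma \ref{lem:chi} the covariance of index $(k,l)$ is at most $2\min(k,l)$. The choice $\eta=\tilde I_n\xi^{(n)}$ attains all these bounds at once, because $\|\xi^{(k)}\|^2$ and $\|\eta^{(l)}\|^2$ are then sums of the independent variables $\xi_i^2$ with $\min(k,l)$ terms in common. In \eqref{eq:standard}, this choice gives a Gaussian plan with $Y=T(X)$. Hence $\pi^*$ is optimal.

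Under $\pi^*$ we have $Q-R=\sum_{i=1}^m(\alpha_i-\beta_i)\xi_i^2$. Adding the squared mean and the variance of this sum, we get from \eqref{eq:cost}
\[
J(\pi^*)=4\Big(\sum_{i=1}^m(\alpha_i-\beta_i)\Big)^2+8\sum_{i=1}^m(\alpha_i-\beta_i)^2,
\]
which is \eqref{eq:GGW} since $\beta_i=0$ for $i>n$.
\end{proof}

\paragraph{Case of singular covariances}
The invertibility of $\Sigma_0$ served only to define $T$. For arbitrary $\Sigma_0$ and $\Sigma_1$, the same proof shows that the plan given by $\eta=\tilde I_n\xi^{(n)}$ solves \eqref{eq:GaussGW} and that \eqref{eq:GGW} holds.

\paragraph{Case of simple eigenvalues}
If $\alpha_1>\dots>\alpha_n>\alpha_{n+1}$ and $\beta_1>\dots>\beta_n>0$, these $2^n$ plans are the only solutions. Indeed, $a_kb_k>0$ for every $k\le n$, so by \eqref{eq:split} an optimal Gaussian plan satisfies $\Cov(\|\xi^{(k)}\|^2,\|\eta^{(k)}\|^2)=2k$. Both variables have mean $k$ and variance $2k$, so they are almost surely equal. Taking differences in $k$ gives $(\eta_k-\xi_k)(\eta_k+\xi_k)=0$. Each factor is a centered Gaussian variable, hence either almost surely zero or almost surely non-zero. Thus $\eta_k=\pm\xi_k$ with a deterministic sign.

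\paragraph{Link with von Neumann's trace inequality}
Take $m=n$, $m_0=m_1=0$ and $G\sim\N(0,I_m)$. The law of $(\Sigma_0^{1/2}G,\Sigma_1^{1/2}G)$ is a Gaussian plan for which $Q-R=G^T(\Sigma_0-\Sigma_1)G$. Diagonalizing $\Sigma_0-\Sigma_1$ in \eqref{eq:cost} shows that its cost is $4(\tr\Sigma_0-\tr\Sigma_1)^2+8\|\Sigma_0-\Sigma_1\|_\F^2$. Comparing with \eqref{eq:GGW}, we find
\[
\tr(\Sigma_0\Sigma_1)\le\sum_{i=1}^m\alpha_i\beta_i,
\]
which is von Neumann's inequality for positive semi-definite matrices. In the present approach this inequality is therefore a consequence of the theorem rather than a prerequisite.

\section{Bounds for the problem over all plans}\label{sec:4}

Theorem \ref{thm:main} bounds $GW_2^2(\mu,\nu)$ from above. The representation of Section \ref{sec:2} also gives the companion lower bound, with no assumption on the ranks.

\begin{theorem}[{Salmona, Delon and Desolneux, \cite[Theorem 3.1]{SDD}}]\label{thm:lower}
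We have
\begin{equation}\label{eq:LGW}\tag{LGW}
GW_2^2(\mu,\nu)\ge4(\tr D_0-\tr D_1)^2+4\left(\|D_0\|_\F-\|D_1\|_\F\right)^2+4\sum_{i=1}^m(\alpha_i-\beta_i)^2.
\end{equation}
\end{theorem}

Identity \eqref{eq:cost} and Lemma \ref{lem:chi} were proved for jointly Gaussian vectors, and the next two lemmas replace them. The first is a form of Vayer's expansion \cite{vayer}. The second is the solution of \eqref{eq:matrix} found in \cite[Lemma 3.2]{SDD} and \cite{MS}. Both are proved in the Appendix (Section \ref{sec:appendix}). We write
\[
K=\E\left[(X-m_0)(Y-m_1)^T\right],\qquad H=\langle X-m_0,X'-m_0\rangle-\langle Y-m_1,Y'-m_1\rangle.
\]

\begin{lemma}\label{lem:expansion}
Every $\pi\in\Pi(\mu,\nu)$ satisfies
\begin{align}
J(\pi)&=4(\tr D_0-\tr D_1)^2+2\Var(Q-R)+4\,\E[H^2],\label{eq:expansion}\\
\E[H^2]&=\|D_0\|_\F^2+\|D_1\|_\F^2-2\|K\|_\F^2.\label{eq:H}
\end{align}
\end{lemma}

\begin{lemma}\label{lem:K}
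Every $\pi\in\Pi(\mu,\nu)$ satisfies $\|K\|_\F^2\le\sum_{i=1}^n\alpha_i\beta_i$, with equality when $\eta=\tilde I_n\xi^{(n)}$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
By \eqref{eq:parts}, $\Var Q=2\|D_0\|_\F^2$ and $\Var R=2\|D_1\|_\F^2$. The Cauchy-Schwarz inequality then gives $\Var(Q-R)\ge2(\|D_0\|_\F-\|D_1\|_\F)^2$. By \eqref{eq:H} and Lemma \ref{lem:K}, $\E[H^2]\ge\sum_{i=1}^m(\alpha_i-\beta_i)^2$. Inserting both bounds in \eqref{eq:expansion} yields \eqref{eq:LGW}.
\end{proof}

\paragraph{Link with the inner product cost}
When $m_0=0$ and $m_1=0$, the quantity $\E[H^2]$ is the Gromov-Wasserstein cost of $\pi$ with inner products in place of squared distances. By \eqref{eq:H} and Lemma \ref{lem:K}, the plans of Section \ref{sec:3} minimize it over the whole of $\Pi(\mu,\nu)$, and the minimum is $\sum_{i=1}^m(\alpha_i-\beta_i)^2$. This recovers \cite[Proposition 4.1]{SDD}.

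\section{Conclusion}

Over Gaussian plans, the Gromov-Wasserstein problem asks for the largest possible covariance between two squared norms. Each of them is a non-negative combination of nested chi-square variables, and matching principal components maximizes the covariance of every pair of these variables. This gives the optimal map and the optimal value in all dimensions, and the value for all ranks. The argument does not determine the value of the unrestricted problem, which is in general strictly smaller \cite{HSY}.

\section{Appendix: proofs of the lemmas of Section \ref{sec:4}}\label{sec:appendix}

\subsection{Proof of Lemma \ref{lem:expansion}}

\begin{proof}
After translating, we may assume $m_0=0$ and $m_1=0$. With $Z=Q-R$ and $Z'=\|X'\|^2-\|Y'\|^2$,
\[
\|X-X'\|^2-\|Y-Y'\|^2=Z+Z'-2H.
\]
The variable $H$ has conditional mean zero given $(X,Y)$, and also given $(X',Y')$, so $\E[ZH]=\E[Z'H]=0$. Since $Z$ and $Z'$ are independent with the same law,
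\[
J(\pi)=\E[(Z+Z')^2]+4\,\E[H^2]=4(\E Z)^2+2\Var Z+4\,\E[H^2].
\]
This is \eqref{eq:expansion}, because $\E Z=\tr D_0-\tr D_1$. Next, by independence,
\[
\E\left[\langle X,X'\rangle\langle Y,Y'\rangle\right]=\sum_{i,j}\E[X_iY_j]\,\E[X_i'Y_j']=\|K\|_\F^2.
\]
In the same way, $\E[\langle X,X'\rangle^2]=\|\Sigma_0\|_\F^2=\|D_0\|_\F^2$ and $\E[\langle Y,Y'\rangle^2]=\|D_1\|_\F^2$. Expanding $H^2$ gives \eqref{eq:H}.
\end{proof}

\subsection{Proof of Lemma \ref{lem:K}}

\begin{proof}
We follow the classical argument for trace inequalities \cite{mirsky}. Let $\rho_{ij}=\E[\xi_i\eta_j]$. The families $(\xi_i)$ and $(\eta_j)$ are each orthonormal in $L^2$, so by Bessel's inequality every row and every column of $(\rho_{ij}^2)$ has sum at most $1$. By \eqref{eq:standard}, $K=P_0D_0^{1/2}\rho\,D_1^{1/2}P_1^T$, and therefore
\[
\|K\|_\F^2=\sum_{i,j}\alpha_i\beta_j\rho_{ij}^2
=\sum_{k,l}a_kb_l\sum_{i\le k,\ j\le l}\rho_{ij}^2
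\le\sum_{k,l}a_kb_l\min(k,l).
\]
When $\eta=\tilde I_n\xi^{(n)}$, we have $\rho_{ij}^2=1$ for $i=j$ and $\rho_{ij}=0$ otherwise. The inequality is then an equality, and both sides equal $\sum_{i=1}^n\alpha_i\beta_i$.
\end{proof}

\end{document}
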